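# Censored Semi-Bandits: A Short Proof of the Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Hanawal, Rajkumar and Sankaran (2019) bound the regret of two algorithms for resource allocation with censored feedback. Their proofs rely on existing theorems for multiple-play and combinatorial Thompson sampling. We give a direct proof that uses no earlier regret bound and no binomial tail estimate. For their main theorem, on identical thresholds, it also lowers the remainder from $O((\log T)^{2/3})$ to $O(\log\log T)$. The same method handles different thresholds.

## 1 Introduction

A patrol that deters a crime also hides whether the crime would have occurred. A learner who divides a fixed resource among several locations therefore learns only about the locations it leaves exposed. Verma et al. (2019) model this situation as *Censored Semi-Bandits* (CSB). Their algorithms first search for the amount of resource that protects an arm, and then use Thompson sampling to choose the exposed arms. Their main theorem bounds the regret when all arms have the same threshold.

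The difficulty lies in the second phase, for which two analyses are available. Komiyama et al. (2015), whose theorem Verma et al. invoke, bound four separate error terms. They build on Agrawal and Goyal (2013), whose central estimate splits a sum into four ranges and uses sharp bounds on partial binomial sums. Luedtke et al. (2019) first prove that the algorithm is uniformly efficient, and then use the lower bound on exploration inside the upper bound. This gives an $o(\log T)$ remainder.

We replace these arguments by three observations.

1. By Cauchy–Schwarz, the posterior odds are at most an integral of likelihood ratios. The expectations of these ratios form a geometric series.
2. The resulting bound is crude but sufficient, because a low sample from a bad arm is negatively correlated with a high selection cutoff.
3. A clearly good arm with a low sample is displaced only if two other arms have unusually low samples. The probability of this is bounded by a square, which Cauchy–Schwarz shows to be summable.

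Appendix A contains the whole proof of the main theorem. Appendix B treats different thresholds.

**Related Work:** The model and algorithms are due to Verma et al. (2019). Their extended version (2021) also imports the bandit bounds. Charging a bad round to a play through the posterior odds is the idea of Agrawal and Goyal (2013). Counting the posteriors whose tail exceeds $1/T$ follows Lattimore and Szepesvári (2020, Chapter 36). Decomposition (1) is standard; see Luedtke et al. (2019). Komiyama et al. (2015) recognized that independent samples make simultaneous mistakes rare, and our third observation is a short way to use their insight.

Restricting a posterior's denominator to a small set is classical (Schwartz, 1965), and Jaiswal et al. (2023) use it for Thompson sampling. Liu and Li (2016) use martingale properties of the inverse posterior. For different thresholds, the use of a subset of the optimal arms comes from S. Wang and Chen (2018), and the final summation is the reverse amortization of Q. Wang and Chen (2017).

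## 2 Problem Setting

There are $K$ arms and $Q$ units of resource. Arm $i$ has an unknown threshold $\theta_i\in(0,1]$ and Bernoulli losses with unknown mean $\mu_i$. As in the proofs of Verma et al., losses are independent across arms and rounds. In the analysis we label the arms so that $\mu_1\le\dots\le\mu_K$. The learner knows the horizon $T$ and a number $\epsilon\in(0,1)$ with $\epsilon\le\mu_1$.

In each round the learner chooses $a\in[0,1]^K$ with $\sum_i a_i\le Q$. It incurs and observes the losses of the exposed arms $S_a=\{i:a_i<\theta_i\}$. The other arms return zero.

For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. Let $a^\star$ minimize $\mu(S_a)$, and put
$$S^\star=S_{a^\star},\qquad \nabla_a=\mu(S_a)-\mu(S^\star),\qquad \nabla_{\max}=\max_a\nabla_a,\qquad \mathcal R_T=\sum_{t=1}^T\nabla_{a_t}.$$
We also write $q=\max\{1,\lfloor Q\rfloor\}$ and
$$d(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$
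Constants in $O(\cdot)$ depend on the instance and on $\epsilon$.

## 3 Identical Threshold for All Arms

Suppose that every threshold equals $\theta_c$. Then $M=\min\{\lfloor Q/\theta_c\rfloor,K\}$ arms can be protected, leaving $m=K-M$ exposed. As in the original theorem, we assume $\mu_m<\mu_{m+1}$. In particular $1\le m<K$ and $q\le M<K$.

### 3.1 Reduction to Multiple-play Multi-armed Bandits

Once $M$ is known, the learner only has to choose a set $L$ of $m$ arms to expose, or *play*. The regret of this choice is
$$\sum_{i>m}(\mu_i-\mu_m)\mathbf 1\{i\in L\}+\sum_{j\le m}(\mu_m-\mu_j)\mathbf 1\{j\notin L\}.\tag{1}$$
So we must count the plays of arms worse than arm $m$ and the omissions of arms strictly better than it.

### 3.2 Algorithm: CSB-ST

We recall the algorithm with its confidence parameter set to $1/T$. The candidate thresholds and the waiting time are
$$\Theta=\{\min\{1,Q/r\}:r=q,\dots,K\},\qquad W_T=\frac{\log(T\log_2|\Theta|)}{q\log(1/(1-\epsilon))}.$$

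**Threshold Estimation Phase:** The algorithm runs a binary search over $r\in\{q,\dots,K\}$. While $s\ge2$ values remain, it tests the $\lceil s/2\rceil$-th largest value $r$ by giving $Q/r$ to each of $r$ arms.

- The test *fails* as soon as one of these arms shows a loss. Then $r$ and all larger values are discarded.
- The test *passes* after $\lceil W_T\rceil$ rounds without such a loss. Then all smaller values are discarded.

Let $\hat M$ be the surviving value and $T_s$ the length of the search.

**Lemma 1.** *There is an event $G$, determined by the search, on which $\hat M=M$, and such that*
$$\mathbb P(G)\ge1-2/T,\qquad \mathbb E[T_s\mathbf 1_G]\le W_T\log_2|\Theta|+O(1).$$

**Regret Minimization Phase:** We number the rounds of this phase from $1$. Let $N_i(t)$ be the number of plays of arm $i$ in this phase before round $t$. If its first $n$ observations contain $s$ losses, let $F_{i,n}$ be the distribution function of $\mathrm{Beta}(s+1,n-s+1)$.

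In round $t$ the algorithm draws independent samples $\hat\mu_i(t)\sim F_{i,N_i(t)}$. It plays the set $L_t$ of the $K-\hat M$ arms with the smallest samples, and gives $\min\{1,Q/\hat M\}$ to each other arm.

The next lemma contains all that we need about the posterior. Write $R_{i,n}=(1-F_{i,n})/F_{i,n}$ for the posterior odds.

**Lemma 2.** *Fix an arm with mean $\mu$ and drop its index.*

*(a) For $\delta>0$,* $\ \sum_{n\ge0}\mathbb E R_n(\mu+\delta)\le 7/\delta^3$.

*(b) For $0<\delta<\mu$,* $\ \mathbb E F_n(\mu-\delta)\le(1-\delta^2)^n$.

*(c) For $0<x<\mu$ and $0<p\le1$,* $\ \sum_{n\ge0}\mathbb P(F_n(x)>p)\le\dfrac{\log(e/(px))}{d(\mu,x)}$.

#### 3.2.1 Regret Upper Bound

**Theorem 1.** *Let $\mu_1\ge\epsilon>0$ and $\mu_m<\mu_{m+1}$, where $m=K-M$. Then CSB-ST satisfies*
$$\mathbb E[\mathcal R_T]\le W_T\log_2(|\Theta|)\,\nabla_{\max}+\sum_{i>m}\frac{(\mu_i-\mu_m)\log T}{d(\mu_i,\mu_m)}+O(\log\log T).$$

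This is Theorem 1 of Verma et al. (2019) with a smaller remainder. Ties among the other means are allowed, as is $\mu_K=1$.

**Remark.** Verma et al. print the divergence as $d(\mu_m,\mu_i)$. Our order is the one in the theorem of Komiyama et al. that they apply, and the printed order must be a slip. Take $K=2$, $Q=\theta_c=1$, $\epsilon=\mu_1=0.9$ and $\mu_2=0.999$. The printed bound is eventually below $0.71\log T$. But the second phase is ordinary two-armed Thompson sampling. By Lai and Robbins (1985), its regret is at least $(1-o(1))(\mu_2-\mu_1)\log T/d(\mu_2,\mu_1)$, which eventually exceeds $0.99\log T$.

## 4 Different Thresholds

Now let the thresholds be arbitrary. Put $k^\star=|S^\star|$ and $\gamma=(Q-\sum_{i\notin S^\star}\theta_i)/K$. As in the original paper, $\gamma$ is positive and is given to the algorithm.

### 4.1 Algorithm: CSB-DT

Put $B=\log_2\lceil1+1/\gamma\rceil$ and $W'_T=\log(KTB)/\log(1/(1-\epsilon))$.

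**Threshold Estimation Phase:** For each arm, bisect $(0,1]$ until the interval has length at most $\gamma$, and let $\hat\theta_i$ be its upper end. A test allocates the midpoint, capped at $Q$. A loss selects the upper half, and $\lceil W'_T\rceil$ rounds without loss select the lower half. Arms are processed $q$ at a time, so the phase lasts at most
$$T_d=\lceil K/q\rceil\,\lceil W'_T\rceil\,\lceil B\rceil$$
rounds. This is the plain bisection analysed by Verma et al. Their pseudocode also spends leftover resource, which neither their analysis nor ours uses.

**Regret Minimization Phase:** Samples are drawn as before. The played set $L_t$ minimizes the sum of the samples over the family
$$\mathcal I=\Big\{S:\sum_{i\notin S}\hat\theta_i\le Q\Big\}.$$
Each arm $i\notin L_t$ receives $\hat\theta_i$.

#### 4.1.1 Regret Upper Bound

**Theorem 2.** *Let $\gamma>0$ and $\mu_1\ge\epsilon>0$. Let $\eta>0$ satisfy $\nabla_a>3k^\star\eta$ for every suboptimal $a$. Then CSB-DT satisfies*
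$$\mathbb E[\mathcal R_T]\le T_d\nabla_{\max}+\sum_{i=1}^K\max_{a:\,i\in S_a,\ \nabla_a>0}\frac{8|S_a|\log T}{\nabla_a-3k^\star\eta}+\left(2K+2+\frac1\eta\Big(1+\frac4{\eta^2}\Big)^{k^\star}\right)\nabla_{\max},$$
*where an empty maximum is zero.*

The first term is that of Theorem 2 of Verma et al., except that we round up the numbers of batches, rounds and tests, which they treat as integers. We do not claim the unrounded term.

The other two terms improve on theirs. They have $2((k^\star)^2+2)\eta$ in place of $3k^\star\eta$, and a constant of order $\eta^{-2k^\star-2}\log(k^\star/\eta^2)$ taken from S. Wang and Chen (2018). Perrault et al. (2020) found a gap in the derivation of that constant and repaired it at order $\eta^{-4k^\star-2}$. Both papers allow nonlinear rewards, whereas our proof uses the linearity of the CSB loss.

## 5 Conclusion and Future Extensions

Both regret bounds follow from elementary facts about likelihood ratios and the independence of the posterior samples. In the second phase of CSB-ST, the form of the posterior enters only through Lemma 2, so it is natural to seek the same lemma for other exponential families. The threshold search contributes its own term of order $\log T$, which we have not tried to reduce.

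# Supplementary Material

## A Proofs related to Section 3

### A.1 Proof of Lemma 1

There are at most $b=\lceil\log_2|\Theta|\rceil\le2\log_2|\Theta|$ tests. A test with $r\le M$ always passes. A test with $r>M$ leaves all its $r\ge q$ arms exposed. Given the past, its expected length is therefore at most $1/\epsilon$, and it passes with probability at most
$$(1-\epsilon)^{qW_T}=\frac1{T\log_2|\Theta|}.$$
Let $G$ be the event that no test with $r>M$ passes. Then $\mathbb P(G)\ge1-2/T$, and $\hat M=M$ on $G$.

If every test passed, the search would return $K>M$. So on $G$ at most $b-1\le\log_2|\Theta|$ tests pass, and
$$\mathbb E[T_s\mathbf 1_G]\le(W_T+1)\log_2|\Theta|+b/\epsilon.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\ell_n(z)=z^s(1-z)^{n-s}$, where $s$ is the number of losses in the first $n$ observations. Then $F_n(x)=\int_0^x\ell_n\big/\int_0^1\ell_n$. We use one identity and one inequality.

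For $z,w\in(0,1)$, independence of the observations gives
$$\mathbb E\frac{\ell_n(z)}{\ell_n(w)}=\left(\mu\frac zw+(1-\mu)\frac{1-z}{1-w}\right)^n=\left(1-\frac{(z-w)(w-\mu)}{w(1-w)}\right)^n.\tag{2}$$

For $0\le z\le x\le w\le1$, put $z'=z+w-x$. Both $xz'-zw$ and $(1-x)(1-z')-(1-z)(1-w)$ equal $(w-x)(x-z)\ge0$. Hence $\ell_n(z)\ell_n(w)\le\ell_n(x)\ell_n(z')$. Integrating over $z\in[0,x]$ gives
$$F_n(x)\le\frac{\ell_n(x)}{\ell_n(w)}\qquad\text{whenever }x\le w\text{ and }\ell_n(w)>0.\tag{3}$$

**(a)** Assume $\mu+\delta<1$, since otherwise the odds vanish. Put $h=\delta/3$ and $I=[\mu+h,\mu+2h]$. Cauchy–Schwarz gives $\int_I\ell_n\cdot\int_I\ell_n^{-1}\ge h^2$, so
$$R_n(\mu+\delta)\le\frac{\int_{\mu+\delta}^1\ell_n}{\int_I\ell_n}\le\frac1{h^2}\int_I\int_{\mu+\delta}^1\frac{\ell_n(z)}{\ell_n(w)}\,dz\,dw.\tag{4}$$
Here $z-w\ge h$, $w-\mu\ge h$ and $w(1-w)\le1/4$. By (2), the expectation of the right side is at most $h^{-1}(1-4h^2)^n$. The sum over $n$ is $1/(4h^3)\le7/\delta^3$.

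**(b)** Apply (3) with $x=\mu-\delta$ and $w=\mu-\delta/2$. Then apply (2), using $w(1-w)\le1/4$.

**(c)** By (3), $F_n(x)\le\Lambda_n:=\ell_n(x)/\ell_n(\mu)$ almost surely. The ratio $\Lambda_n$ is a product of $n$ i.i.d. factors. Each factor is at least $x$, has mean at most $1$, and has expected logarithm $-d(\mu,x)$.

Let $\psi(u)=-\log u$ for $u\ge px$, and continue $\psi$ along its tangent on $[0,px]$. Then $\psi$ is convex and decreasing, $\psi(\Lambda_0)=0$, and $\psi\le\log(e/(px))$.

By Jensen's inequality, $\psi(\Lambda_{n+1})-\psi(\Lambda_n)$ has nonnegative conditional mean. When $\Lambda_n>p$, both arguments exceed $px$, so this mean is exactly $d(\mu,x)$. Summing the increments gives
$$d(\mu,x)\sum_{n\ge0}\mathbb P(\Lambda_n>p)\le\log(e/(px)).\qquad\square$$

### A.3 Proof of Theorem 1

Condition on a search with $\hat M=M$, and run the second phase for a full $T$ rounds, which can only add regret. We may draw an independent i.i.d. loss sequence for each arm in advance and reveal its next term at each play.

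Let $\mathbb P_t$ denote probability given the history before round $t$. Abbreviate $F_i^t=F_{i,N_i(t)}$ and $R_i^t=R_{i,N_i(t)}$. Ties between samples have probability zero.

Among the rounds in which arm $i$ is played, $N_i(t)$ takes each value at most once. So if $Y_n\ge0$ is determined by the first $n$ observations of arm $i$, then
$$\mathbb E\sum_t\mathbb P_t(i\in L_t)\,Y_{N_i(t)}=\mathbb E\sum_t\mathbf 1\{i\in L_t\}\,Y_{N_i(t)}\le\sum_{n\ge0}\mathbb E Y_n.\tag{5}$$

**Step 1: The cutoff is rarely high.** For $x>\mu_j$, let $D_j^t(x)$ be the event that fewer than $m$ arms other than $j$ have samples at most $x$. Under $\mathbb P_t$ it is independent of $\hat\mu_j(t)$. If it occurs and $\hat\mu_j(t)\le x$, then $j$ is played. Therefore
$$\mathbb P_t\big(D_j^t(x),\,\hat\mu_j(t)>x\big)=R_j^t(x)\,\mathbb P_t\big(D_j^t(x),\,\hat\mu_j(t)\le x\big)\le R_j^t(x)\,\mathbb P_t(j\in L_t).$$
By (5) and Lemma 2(a),
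$$\sum_t\mathbb P\big(D_j^t(x),\,\hat\mu_j(t)>x\big)\le\frac7{(x-\mu_j)^3}.\tag{6}$$

Let the cutoff $\tau_t$ be the $m$-th smallest sample. If $\tau_t>x>\mu_m$, then the event in (6) occurs for some $j\le m$. Hence
$$\sum_t\mathbb P(\tau_t>x)\le\frac{7m}{(x-\mu_m)^3}\qquad\text{for }x>\mu_m.\tag{7}$$

**Step 2: Plays of an arm $i>m$.** Put $\delta=1/\log T$, $x=\mu_m+\delta$ and $y=(\mu_m+\mu_i)/2$. Take $T$ large enough that $x<y$.

If $i$ is played, then $\hat\mu_i(t)\le\tau_t$. So one of the following events occurs:
$$\{\hat\mu_i(t)\le x\},\qquad\{\hat\mu_i(t)\le y,\ \tau_t>x\},\qquad\{\tau_t>y\}.$$
With the other samples fixed, $\mathbf 1\{\hat\mu_i(t)\le y\}$ is nonincreasing in $\hat\mu_i(t)$ and $\mathbf 1\{\tau_t>x\}$ is nondecreasing. Their covariance is thus at most zero. Averaging over the other samples gives
$$\mathbb P_t(i\in L_t)\le F_i^t(x)+F_i^t(y)\,\mathbb P_t(\tau_t>x)+\mathbb P_t(\tau_t>y).\tag{8}$$

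Call $n$ *settled* if $F_{i,n}(x)\le1/T$ and $F_{i,n}(y)\le\delta^3$. By (7) and (8), the expected number of plays with $N_i(t)$ settled is at most
$$1+7m+\frac{7m}{(y-\mu_m)^3}=O(1).$$
By (5) and Lemma 2(c), the expected number of other plays is at most
$$\frac{\log(eT/x)}{d(\mu_i,x)}+\frac{\log(e/(\delta^3y))}{d(\mu_i,y)}.$$
Since $0<\mu_m<\mu_i$, we have $1/d(\mu_i,x)=1/d(\mu_i,\mu_m)+O(\delta)$. It follows that
$$\sum_t\mathbb P(i\in L_t)\le\frac{\log T}{d(\mu_i,\mu_m)}+O(\log\log T).\tag{9}$$

**Step 3: Omissions of an arm $j$ with $\mu_j<\mu_m$.** Now put $y=(\mu_j+\mu_m)/2$ and $H=\{m,\dots,K\}$. If $j$ is omitted and $D_j^t(y)$ occurs, then $\hat\mu_j(t)>y$, and (6) counts these rounds.

If $D_j^t(y)$ fails, at least two arms of $H$ have samples at most $y$, because only $m-2$ arms other than $j$ lie outside $H$. Let
$$u_t=\mathbb P_t\Big(\min_{k\in H}\hat\mu_k(t)\le y\Big).$$
Every $k\in H$ has $F_k^t(y)\le u_t$. By independence and a union bound over pairs, $D_j^t(y)$ fails with conditional probability at most $K^2u_t^2$.

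The arm with the smallest sample in $H$ is always played, since only $m-1$ arms lie outside $H$. Hence, by Cauchy–Schwarz,
$$u_t^2\le\Big(\sum_{k\in H}\mathbb P_t\big(k\in L_t,\ \hat\mu_k(t)\le y\big)\Big)^2\le K\sum_{k\in H}\mathbb P_t(k\in L_t)\,F_k^t(y).$$
The last step also uses $\mathbb P_t(A\cap A')^2\le\mathbb P_t(A)\,\mathbb P_t(A')$. By (5) and Lemma 2(b), $\sum_t\mathbb E u_t^2\le K^2/(\mu_m-y)^2$. Altogether,
$$\sum_t\mathbb P(j\notin L_t)\le\frac7{(y-\mu_j)^3}+\frac{K^4}{(\mu_m-y)^2}=O(1).\tag{10}$$

Substituting (9) and (10) into (1) bounds the regret of the second phase. By Lemma 1, the search on $G$ adds at most $W_T\log_2(|\Theta|)\nabla_{\max}+O(1)$. The complement of $G$ adds at most $(2/T)\,T\nabla_{\max}$. $\square$

## B Proofs related to Section 4

### B.1 A maximal form of Lemma 2(a)

**Lemma 3.** *For $\delta>0$,* $\ \mathbb E\sup_n R_n(\mu+\delta)\le9/\delta^2$.

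*Proof.* Again assume $\mu+\delta<1$, and take $h,z,w$ as in (4). The ratio $V_n=\ell_n(z)/\ell_n(w)$ starts at $1$. It rises only at a loss, and then by $V_n(z-w)/w$. Adding these rises and using (2),
$$\mathbb E\sup_nV_n\le1+\frac{\mu(z-w)}w\sum_{n\ge0}\mathbb EV_n=\frac{w(1-\mu)}{w-\mu}\le\frac1h.$$
Now (4) gives the bound $h^{-2}=9/\delta^2$. $\square$

### B.2 Proof of Theorem 2

A test errs only if an exposed arm shows no loss for $\lceil W'_T\rceil$ rounds. The probability of any error is at most $K\lceil B\rceil(1-\epsilon)^{W'_T}\le2/T$. So the search and its possible failure cost at most $(T_d+2)\nabla_{\max}$.

Condition on a search without error. Then $\hat\theta_i\ge\theta_i$ for all $i$, and $\hat\theta_i\le\theta_i+\gamma$ whenever $\theta_i\le Q$. Thus $L_t$ is exactly the exposed set, and $S^\star\in\mathcal I$ by the definition of $\gamma$.

We keep the conventions of A.3 and write $\hat\mu$ for the sample vector of round $t$. Put $\delta=3\eta/2$ and $x_j=\mu_j+\delta$. Call round $t$ *pessimistic* if $\hat\mu(L_t)>x(S^\star)$.

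**Step 1: Pessimistic rounds.** For $Z\subseteq S^\star$, let $v^Z$ be $\hat\mu$ with each coordinate $j\in Z$ replaced by $x_j$. Call $S\in\mathcal I$ a *witness* for $Z$ if $v^Z(S)\le x(S^\star)$. Let $D_Z$ be the event that $Z$ has a witness and that all its witnesses contain $Z$. This event depends only on the samples outside $Z$.

In a pessimistic round, $S^\star$ has a witness (itself) and $\emptyset$ has none. Take a minimal $Z$ that has a witness, and let $j\in Z$. If some witness omitted $j$, or if $\hat\mu_j\le x_j$, then $Z\setminus\{j\}$ would have a witness. So $Z\ne\emptyset$, the event $D_Z$ occurs, and $\hat\mu_j>x_j$ for all $j\in Z$.

Suppose instead that $D_Z$ occurs and $\hat\mu_j\le x_j$ for all $j\in Z$. Under $v^Z$, a witness is strictly cheaper than every member of $\mathcal I$ that does not contain $Z$. Passing from $v^Z$ to $\hat\mu$ lowers its cost at least as much as that of any other set. Hence $Z\subseteq L_t$.

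The odds comparison of A.3 now gives
$$\mathbb P_t(t\text{ is pessimistic})\le\sum_{\emptyset\ne Z\subseteq S^\star}\mathbb P_t(Z\subseteq L_t)\prod_{j\in Z}R_j^t(x_j).$$
For each $Z$, fix one $i\in Z$. On every sample path,
$$\sum_t\mathbf 1\{Z\subseteq L_t\}\prod_{j\in Z}R_j^t(x_j)\le\Big(\sum_{n}R_{i,n}(x_i)\Big)\prod_{j\in Z\setminus\{i\}}\sup_nR_{j,n}(x_j).$$
The factors on the right depend on different arms' loss sequences, so they are independent. By Lemmas 2(a) and 3, the expectation is at most $\delta^{-1}(9/\delta^2)^{|Z|}$. Summing over $Z$, the expected number of pessimistic rounds is at most $\eta^{-1}(1+4/\eta^2)^{k^\star}$.

**Step 2: The other rounds.** At most $K$ rounds play some arm for the first time. For $n\ge1$, put $\rho_n=\sqrt{2\log T/n}$. Lemma 2(b) gives $\mathbb EF_{i,n}(\mu_i-\rho_n)\le T^{-2}$; the left side is zero if $\rho_n\ge\mu_i$. Sum this over $i$, $n\le T$ and $t\le T$. In expectation, at most $K$ rounds have an arm with $N_i(t)\ge1$ and $\hat\mu_i\le\mu_i-\rho_{N_i(t)}$.

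Charge $\nabla_{\max}$ to each of these rounds and to each pessimistic round. In any remaining round with regret $\nabla>0$,
$$\nabla=\mu(L_t)-\mu(S^\star)\le k^\star\delta+\sum_{i\in L_t}\rho_{N_i(t)}.$$
Let $g_i>0$ be the minimum of $(\nabla_a-3k^\star\eta)/|S_a|$ over suboptimal $a$ with $i\in S_a$. Doubling the last inequality and subtracting $\nabla$ gives
$$\nabla\le\sum_{i\in L_t}2\rho_{N_i(t)}-(\nabla-3k^\star\eta)\le\sum_{i\in L_t}\big(2\rho_{N_i(t)}-g_i\big)^+.$$
Over all rounds, arm $i$ contributes at most
$$\sum_{n\ge1}(2\rho_n-g_i)^+\le\int_0^\infty\Big(\sqrt{8\log T/u}-g_i\Big)^+du=\frac{8\log T}{g_i}.$$
Adding the costs of the search and of the two steps proves the theorem. $\square$
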